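# Hidden Constraints and Embedded Monte Carlo Computations: Counterexamples and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we revisit the convergence theorem of Chen and Kelley for direct search with hidden constraints and Monte Carlo evaluations. We show that the theorem is false as stated, even for a linear function of one variable with normal errors. We give a short proof of its conclusion after two changes in the hypotheses: the sample sizes must make the error probabilities summable over the iterations, and the feasible set must have a hypertangent at the limit. Examples show that neither change can be omitted.

**Keywords** Direct Search, Monte Carlo Simulation, Hidden Constraints, Clarke Stationarity

**Mathematics Subject Classification (2000)** 65K05, 65K10, 90C30

## 1 Introduction

In this paper we study a stencil-based search for a minimizer of a Lipschitz function $f$ on a closed set $\mathcal D\subset R^d$. Both the value of $f$ and membership in $\mathcal D$ are reported by a simulation with sample size $N$. Chen and Kelley [4] make $N$ a function of the stencil size $h$, with

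$$\lim_{h\to0}h\sqrt{N(h)}=\infty. \tag{1}$$

Their Theorem 1 asserts that, for regular $\mathcal D$ and rich stencils, all accumulation points of the unsuccessful iterates are stationary with probability one (w.p.1).

That statement is false, so we cannot prove it at full strength. We prove the same conclusion with two hypotheses replaced.

- We replace (1) with a summability condition, which can always be met if $N$ may depend on the iteration counter as well as on $h$. Condition (1) is insufficient even without constraints (§ 3.2). For arbitrary rich stencils no rule of the form $N=N(h)$ is sufficient (§ 3.3).
- We replace regularity with the existence of a hypertangent at the accumulation point. Regularity is insufficient even with exact evaluations (§ 3.4).

The proof consists of one deterministic estimate and the conditional Borel–Cantelli lemma. Unlike the argument in [4], it has no separate case for infeasible stencil points and needs no assumption about reevaluating an iterate after a change of scale. The same estimate gives two restricted results under (1). We know of no earlier correction or alternative proof of the theorem in [4].

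The ingredients come from earlier work. Audet and Dennis [3] use hypertangents to obtain feasible trial points and then pass to the whole tangent cone. Our Lemma 1 is a one-step version of their argument that allows for errors. Finkel and Kelley [7] treat deterministic perturbations of Lipschitz functions. Anderson and Ferris [2] reduce the noise along with the step, and summable error probabilities are used for pattern search in [11, 12]. The example in § 3.2 rests on a path of finite expected length, a mechanism that Huang and Zhang [8] analyze for exact values and random directions. Convergence results for other algorithms, based on smoothing, adaptive precision, or sufficient decrease, are in [1, 5, 9]. We make no claim about those results.

We fix the setting in § 1.1–1.3, prove the convergence results in § 2, and give sample size rules and the counterexamples in § 3.

### 1.1 Stencil-Based Direct Search Methods

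Iteration $n=1,2,\dots$ begins with a point $x_n$, a scale $h_n>0$, a sample size $N_n$, and a finite nonempty list $V_n$ of directions. We write $\tilde f(y,N)\in R\cup\{\infty\}$ for the output of the simulation at $y$. The iteration is as follows.

1. Evaluate $\tilde f(\cdot,N_n)$ at $x_n$ and at $x_n+h_nv$ for each $v\in V_n$.
2. If some value is smaller than the one at $x_n$, let $x_{n+1}$ be a point with the least value and set $h_{n+1}=h_n$.
3. Otherwise set $x_{n+1}=x_n$ and $h_{n+1}=h_n/2$.

The outcome in step 3 is *stencil failure*, and $x_n$ is then a *major iterate*. The iteration *breaks down* if every value in step 1 is infinite. The choice $N_n=N(h_n)$ gives algorithm **general_mc** of [4].

The stencils are *rich* if, w.p.1,

$$\lim_{n\to\infty}\min_{v\in V_n}\|v-w\|=0\quad\text{for every unit vector }w. \tag{2}$$

The definition in [4] asks for a zero lower limit along every subsequence. This is equivalent to (2) when the subsequence may depend on the run, as it does in the proof in [4]. For deterministic stencils the two definitions agree without qualification. Allowing only subsequences fixed in advance gives a weaker condition, which a fixed stencil with one uniformly random direction satisfies. We show in § 3.2 that the weaker condition is insufficient.

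### 1.2 Hidden Constraints

Throughout, $\mathcal D$ is closed, $f$ is Lipschitz continuous on $\mathcal D$ with constant $L$, and $f=\infty$ outside $\mathcal D$. Let $x\in\mathcal D$.

A vector $v$ belongs to the *Clarke tangent cone* $T_{\mathcal D}(x)$ if, whenever $y_k\to x$ in $\mathcal D$ and $t_k\downarrow0$, there are $v_k\to v$ with $y_k+t_kv_k\in\mathcal D$ [6]. The set is *regular* if this cone equals the contingent cone at each point. We need regularity only in the counterexamples, where $\mathcal D$ is convex and therefore regular.

A vector $u$ is a *hypertangent* at $x$ if there is $\rho>0$ such that

$$y+tu'\in\mathcal D\quad\text{whenever}\quad y\in\mathcal D,\ \ \|y-x\|<\rho,\ \ \|u'-u\|<\rho,\ \ 0<t<\rho.$$

It follows from the definition that the hypertangents form an open set which is invariant under positive scaling. A hypertangent exists exactly when $T_{\mathcal D}(x)$ has nonempty interior [10], although our proof does not use this. In particular, a convex set with nonempty interior has one at every point.

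The point $x$ is *stationary* if

$$f^\circ(x;v):=\limsup_{\substack{y\to x,\ t\downarrow0\\ y,\ y+tv\in\mathcal D}}\frac{f(y+tv)-f(y)}{t}\ \ge0\quad\text{for all }v\in T_{\mathcal D}(x). \tag{3}$$

### 1.3 Embedded Monte Carlo Functions

We keep the error bounds of [4].

**Assumption 1** *There are a positive function $c_F$ and a nonnegative function $\phi$, with $\phi(N)\to0$ as $N\to\infty$, such that for all $N$ and all $\delta>0$*

$$\begin{aligned}
Prob\big(|\tilde f(y,N)-f(y)|>c_F(\delta)/\sqrt N\big)&\le\delta &&\text{if }y\in\mathcal D,\\
Prob\big(\tilde f(y,N)=\infty\big)&\le\phi(N)&&\text{if }y\in\mathcal D,\\
Prob\big(\tilde f(y,N)<\infty\big)&\le\phi(N)&&\text{if }y\notin\mathcal D.
\end{aligned}$$

We call $|\tilde f(y,N)-f(y)|$ the *error* at $y$, with the convention $|\infty-\infty|=0$. A wrong report on feasibility is then an infinite error. We use only the following consequence of Assumption 1:

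$$Prob\big(|\tilde f(y,N)-f(y)|>c_F(\delta)/\sqrt N\big)\le\delta+\phi(N)\quad\text{for all }y\in R^d. \tag{4}$$

These bounds concern fixed points $y$. To apply them to the iterates, we adopt the usual convention that each iteration draws new samples. Precisely, let $\mathcal F_n$ be the $\sigma$-algebra generated by everything known before the evaluations of iteration $n$, including $x_n,h_n,N_n$, and $V_n$. Given $\mathcal F_n$, the value computed at a stencil point $y$ has the distribution of $\tilde f(y,N_n)$. Values within one iteration need not be independent.

## 2 Convergence Theory

The hypotheses of [4, Theorem 1] are these:

- Assumption 1 holds, the stencils are rich, and $\mathcal D$ is regular;
- the iteration does not break down and has infinitely many stencil failures;
- infinitely many major iterates return a finite value at the next sample size;
- $N_n=N(h_n)$, and (1) holds.

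Here is the corrected statement.

**Theorem 1** *Let $f$ be Lipschitz continuous on the closed set $\mathcal D$, let Assumption 1 hold, and let the stencils satisfy (2). Suppose that the iteration does not break down, that it has infinitely many stencil failures, and that there are $\delta_n>0$ with*

$$\sum_n\big(\delta_n+\phi(N_n)\big)<\infty\quad\text{and}\quad\lim_{n\to\infty}\frac{c_F(\delta_n)}{h_n\sqrt{N_n}}=0. \tag{5}$$

*Then, w.p.1, every accumulation point of the major iterates lies in $\mathcal D$, and is stationary if $\mathcal D$ has a hypertangent there.*

One null set serves for all accumulation points. If the hypotheses on the run hold only on some event, the proof gives the conclusion almost everywhere on that event.

We will monitor only two evaluations at a time. Fix a countable dense set $W$ of unit vectors. For $w\in W$, let $w_n$ be the first element of $V_n$ nearest to $w$, so that $w_n\to w$ by (2). For rational $\epsilon>0$, call iteration $n$ *$(w,\epsilon)$-accurate* if its errors at $x_n$ and at $x_n+h_nw_n$ are both at most $\epsilon h_n$.

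**Lemma 1** *Consider a single run that satisfies (2) and does not break down. Let $x_n\to x^*$ along an infinite set $I$ of indices of stencil failure. Suppose that, for each $w\in W$ and each rational $\epsilon>0$, infinitely many $n\in I$ are $(w,\epsilon)$-accurate. Then $x^*\in\mathcal D$, and $x^*$ is stationary if $\mathcal D$ has a hypertangent at $x^*$.*

*Proof* At a stencil failure the value computed at $x_n$ is the least on the stencil. It is finite, because there is no breakdown. If the iteration is also accurate, then $x_n\in\mathcal D$. Since $\mathcal D$ is closed, $x^*\in\mathcal D$.

Fix $v\in T_{\mathcal D}(x^*)$ and a rational $\epsilon>0$. The hypertangents of norm less than $\epsilon$ form a nonempty open set, and the positive multiples of elements of $W$ are dense in $R^d$. Hence there is a hypertangent $u$ with

$$\|u\|<\epsilon,\qquad v+u=\lambda w,\qquad w\in W,\qquad 0<\lambda\le\|v\|+\epsilon.$$

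Let $n$ run through the $(w,\epsilon)$-accurate indices in $I$, and put $t_n=h_n/\lambda$. Each failure halves the scale, so $t_n\downarrow0$. By the definition of $T_{\mathcal D}(x^*)$ there are $v_n\to v$ with $z_n=x_n+t_nv_n\in\mathcal D$. Consider the three points

$$\begin{aligned}
y_n&:=x_n+t_nu,\\
y_n+t_nv=x_n+h_nw&=z_n+t_n(\lambda w-v_n),\\
x_n+h_nw_n&=z_n+t_n(\lambda w_n-v_n).
\end{aligned}$$

Each right side is a point of $\mathcal D$ tending to $x^*$, plus $t_n$ times a vector tending to the hypertangent $u$. So all three points lie in $\mathcal D$ for large $n$.

Stencil failure and accuracy give $f(x_n+h_nw_n)-f(x_n)\ge-2\epsilon h_n$. Lipschitz continuity then gives

$$\frac{f(y_n+t_nv)-f(y_n)}{t_n}\ge-2\epsilon\lambda-L\lambda\|w_n-w\|-L\epsilon.$$

Letting $n\to\infty$, we obtain $f^\circ(x^*;v)\ge-\epsilon(2\|v\|+2\epsilon+L)$. Since $\epsilon$ was arbitrary, (3) holds at $x^*$. ∎

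We use Lévy's conditional form of the Borel–Cantelli lemmas [13, Theorem 12.15]. Let $B_n\in\mathcal F_{n+1}$ and $p_n=Prob(B_n\mid\mathcal F_n)$. Then, w.p.1,

- if $\sum_n p_n<\infty$, only finitely many $B_n$ occur;
- if $\sum_n p_n=\infty$, then $\sum_{k\le n}1_{B_k}\big/\sum_{k\le n}p_k\to1$.

*Proof of Theorem 1* Fix $(w,\epsilon)$, and let $B_n$ be the event that iteration $n$ is not $(w,\epsilon)$-accurate. Both monitored points are $\mathcal F_n$-measurable, so (4) gives

$$p_n\le2\delta+2\phi(N_n)\quad\text{whenever}\quad c_F(\delta)\le\epsilon h_n\sqrt{N_n}. \tag{6}$$

By (5) we may take $\delta=\delta_n$ for large $n$, and then $\sum_n p_n<\infty$. So, w.p.1, all but finitely many iterations are $(w,\epsilon)$-accurate. This holds simultaneously for the countably many pairs $(w,\epsilon)$. Lemma 1 now applies to every convergent subsequence of major iterates. ∎

Lemma 1 also yields two statements about the unmodified algorithm under (1).

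**Theorem 2** *In Theorem 1, replace (5) with the assumption that $N_n=N(h_n)$ and (1) holds.*

*(a) W.p.1, the conclusion holds for every limit of major iterates along an index set $I$ with $\limsup_n|I\cap[1,n]|/n>0$.*

*(b) Let $n_1<n_2<\cdots$ be random indices of stencil failure with $x_{n_j}\to x^*$. Suppose that the evaluations of iteration $n_j$ still satisfy (4) conditionally on $(x_{n_j},h_{n_j},V_{n_j})$. Then the conclusion holds for $x^*$ w.p.1.*

*Proof* Fix $(w,\epsilon)$ and define $B_n$ as above. By (1), $N_n\to\infty$, and each fixed $\delta$ is admissible in (6) for large $n$. Hence $p_n\to0$.

(a) By Lévy's theorem, w.p.1 only $o(n)$ of the events $B_1,\dots,B_n$ occur. So every such $I$ contains infinitely many accurate indices.

(b) The extra hypothesis gives the bound (6) for the conditional probability of $B_{n_j}$. By bounded convergence, $Prob(B_{n_j})\to0$. Thus $\bigcap_{j\ge J}B_{n_j}$ is null for every $J$, and w.p.1 infinitely many $n_j$ are accurate.

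In both cases we intersect over the pairs $(w,\epsilon)$ and apply Lemma 1. ∎

Part (b) isolates what the proof in [4] uses implicitly when it applies the error bounds at major iterates. This hypothesis does not follow from Assumption 1. An iterate becomes major because of the values computed on its stencil, and away from stationary points that selection favors large errors.

## 3 Implementation and Examples

We first show how to satisfy (5), and then give three counterexamples to [4, Theorem 1]. Each has deterministic rich stencils, a convex $\mathcal D$, a feasible initial point, $h_1=1/2$, and independent evaluations. Feasibility is always reported correctly. Hence there is no breakdown, every reevaluation of an iterate is finite, and any $\phi$ tending to zero will do. The examples concern **general_mc** and do not bear on the computations reported in [4].

### 3.1 Choice of the Sample Size

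For any $c_F$ and $\phi$, one can choose $N_n$ so large that

$$N_n\ge n\,c_F(n^{-2})^2h_n^{-2}\quad\text{and}\quad\phi(N_n)\le n^{-2}.$$

Then (5) holds with $\delta_n=n^{-2}$. Smaller samples suffice in the standard cases.

- If $c_F(\delta)=\sigma/\sqrt\delta$, as Chebyshev's inequality gives, and $\phi(N)=O(1/N)$, take $N_n=\lceil n^2h_n^{-2}\rceil$ and $\delta_n=n^{-3/2}$.
- For centered normal errors of variance $\sigma^2/N$, take $c_F(\delta)=\sigma\sqrt{2\ln(2/\delta)}$ for $\delta\le1$ and $\delta_n=n^{-2}$. It is then enough that $h_n^2N_n/\ln n\to\infty$ and $\sum_n\phi(N_n)<\infty$.

None of these rules depends on the number of stencil directions.

### 3.2 A Simple Example

Let $\mathcal D=R$, $f(x)=x$, $V_n=\{-1,1\}$, and

$$\tilde f(x,N)=x+Z/\sqrt N,$$

where $Z$ is standard normal. Assumption 1 holds with $c_F(\delta)=\delta^{-1/2}$. Let $N(h)$ satisfy (1), and suppose that $h^2N(h)\le\ln(1/h)$ for small $h$. The rule in [4, (18)], for which $h^2N(h)\sim\log_2\log_2(1/h)$, is of this kind.

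Put $a=h\sqrt{N(h)}$, and let $Z_0,Z_+,Z_-$ be the normal variables drawn at $x,x+h,x-h$. Stencil failure is the event

$$Z_0\le\min(Z_++a,\ Z_--a),$$

so its probability $q(h)>0$ depends only on $h$. Failure is certain if $-a-1\le Z_0\le-a$ and $Z_\pm\ge0$. Since $(a+1)^2/2\le3a^2/4+3/2$, there is $c>0$ such that, for small $h$,

$$q(h)\ge\frac{e^{-(a+1)^2/2}}{4\sqrt{2\pi}}\ge c\,e^{-3a^2/4}\ge c\,h^{3/4}.$$

The number of iterations at scale $h$ is geometric with mean $1/q(h)$. Thus there are infinitely many failures w.p.1, and every hypothesis of [4, Theorem 1] holds. However,

$$E\sum_n|x_{n+1}-x_n|\le C:=\sum_{m\ge1}\frac{2^{-m}}{q(2^{-m})}<\infty. \tag{7}$$

So w.p.1 the iterates converge to a finite $x^*$. This point is not stationary, because $f^\circ(x^*;-1)=-1$.

The absence of a minimizer is not the cause. If $x_1>1+C$, then (7) and Markov's inequality show that all iterates exceed $1$ with probability at least $1-C/(x_1-1)$. On that event the run is also a run for $f(x)=|x|$.

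The same computation rules out the weaker form of richness in § 1.1. Use exact values of $f(x)=x$ and $V_n=\{1,\eta_n\}$, where the $\eta_n$ are independent fair signs. Along each fixed subsequence, both unit vectors occur infinitely often w.p.1. Yet $q(h)=1/2$, so (7) holds whatever the sample sizes. Compare [8, Example 3.1].

### 3.3 An Example for Any Rule $N(h)$

Let $N(h)$ be any rule with positive integer values, however rapidly it grows. Write $x=(s,r)$, and let $\mathcal D=[0,2]^2$ and $f(x)=s$. For $x\in\mathcal D$, let

$$\tilde f(x,N)=\begin{cases}-1-\min(s,1)&\text{with probability }1/N\quad\text{(an outlier)},\\ s&\text{otherwise.}\end{cases}$$

The mean square error is at most $16/N$, so Assumption 1 holds with $c_F(\delta)=4/\sqrt\delta$. Put $M_n=\max_{1\le m\le n}N(2^{-m})$, so that $N_n\le M_n$. Let $V_n$ consist of $6nM_n$ equally spaced unit vectors, one of which is $(1,0)$.

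Suppose that $s_n<1$. One of the two arcs of angle $\pi/3$ ending at $(1,0)$ supplies at least $nM_n$ feasible stencil points with first coordinate at least $s_n+h_n/2$. The conditional probability that none of them is an outlier is at most

$$(1-1/M_n)^{nM_n}\le e^{-n}.$$

By the Borel–Cantelli lemma, w.p.1 one of them is an outlier at every sufficiently late iteration with $s_n<1$. Its value is below $-1-s_n$, the least value possible at $x_n$. Such an iteration is therefore not a failure. It moves to an outlier, and

$$s_{n+1}\ge\min(s_n+h_n/2,\ 1),\qquad h_{n+1}=h_n.$$

It follows that $s_n\ge1$ infinitely often, and that $s_n\ge1$ at all but finitely many major iterates.

When $s_n\ge1$, an outlier at $x_n$ has the least possible value, $-2$, and forces a failure. This has conditional probability $1/N_n$. On a run with only finitely many failures, $N_n$ is eventually constant, so the conditional probabilities of failure have infinite sum. By Lévy's theorem such runs form a null set.

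Thus w.p.1 there are infinitely many major iterates. They have accumulation points because $\mathcal D$ is compact, and each accumulation point $x^*$ has $s\ge1$. None is stationary, since $v=(-1,0)\in T_{\mathcal D}(x^*)$ and $f^\circ(x^*;v)=-1$.

Here $\mathcal D$ has hypertangents everywhere, and $f$, $\mathcal D$, and $\tilde f$ do not depend on the rule. Hence no stronger growth condition on $N(h)$ can repair the theorem for all rich stencils and all simulations satisfying Assumption 1.

### 3.4 A Regular Set without Hypertangents

Let $\mathcal D=R\times\{0\}$, $f(s,0)=s$, $\tilde f=f$, and $x_1=(0,0)$. Let $V_n$ consist of the unit vectors with angles $(2k+1)\pi/(2n)$ for $0\le k<2n$. These stencils are rich, but none contains a horizontal direction. Every trial point is infeasible, so every iteration is a failure and $x_n=x_1$ for all $n$, whatever the sample sizes. Yet $v=(-1,0)\in T_{\mathcal D}(x_1)$ and $f^\circ(x_1;v)=-1$.

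When the trial points are infeasible, the proof in [4] infers that $f^\circ(x^*;v)=+\infty$. But the quotient in (3) involves only feasible points and never exceeds $L\|v\|$. The hypertangent in Lemma 1 avoids this case by making the relevant trial points feasible.

## References

1. S. Alarie, C. Audet, P.-Y. Bouchet, and S. Le Digabel. Optimization of noisy blackboxes with adaptive precision. arXiv:1911.05846, 2019.
2. E. J. Anderson and M. C. Ferris. A direct search algorithm for optimization with noisy function evaluations. *SIAM J. Optim.*, 11:837–857, 2001.
3. C. Audet and J. E. Dennis. Mesh adaptive direct search algorithms for constrained optimization. *SIAM J. Optim.*, 17:188–217, 2006.
4. X. Chen and C. T. Kelley. Optimization with hidden constraints and embedded Monte Carlo computations. *Optim. Engin.*, 17:157–175, 2016.
5. X. Chen, C. T. Kelley, F. Xu, and Z. Zhang. A smoothing direct search method for Monte Carlo-based bound constrained composite nonsmooth optimization. *SIAM J. Sci. Comput.*, 40:A2174–A2199, 2018.
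6. F. H. Clarke. *Optimization and Nonsmooth Analysis.* SIAM, Philadelphia, 1990.
7. D. E. Finkel and C. T. Kelley. Convergence analysis of sampling methods for perturbed Lipschitz functions. *Pacific J. Opt.*, 5:339–350, 2009.
8. C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.
9. A. Palmieri, F. Rinaldi, and S. Shashaani. Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization. arXiv:2607.29408, 2026.
10. R. T. Rockafellar. Clarke's tangent cones and the boundaries of closed sets in $R^n$. *Nonlinear Anal.*, 3:145–154, 1979.
11. T. A. Sriver, J. W. Chrissis, and M. A. Abramson. Pattern search ranking and selection algorithms for mixed variable simulation-based optimization. *European J. Oper. Res.*, 198:878–890, 2009.
12. M. W. Trosset. On the use of direct search methods for stochastic optimization. Technical report, Rice University, Department of Computational and Applied Mathematics, 2000.
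13. D. Williams. *Probability with Martingales.* Cambridge University Press, Cambridge, 1991.
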